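# Class-by-Class Generative Learning Cannot PAC-Learn Halfspaces in Three or More Dimensions at Any Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generative classifiers that model each class from its own examples and label a point by comparing the two models. We show that no such classifier has a distribution-free learning guarantee for linearly separable classes in three or more dimensions. The models, the prior knowledge and the computation are unrestricted, and the two models may share a random seed. At every sample size, the worst-case error on one of the two classes is at least $1/12$ in $\mathbb R^3$ and at least $\frac12-\frac1{2\lfloor d/2\rfloor}$ in $\mathbb R^d$. Half of these bounds apply to the overall error when the classes are equally likely. A support vector machine with $n$ examples per class has error at most $\frac{d+1}{n+1}$ on the same problems.

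We also construct a generative classifier with a shared seed whose worst-case error on each class is at most $\frac12-\frac1{4d}+o(1)$ as $n$ grows. The best achievable advantage over a coin toss is therefore $\Theta(1/d)$. For axis-parallel decision trees with at most $k$ tests, for any fixed $k\ge2$, the limiting error is exactly $\frac12-\frac1{2d}$.

## 1. Introduction

A model of a single class can be built once and reused in every task in which that class appears. Epshteyn and DeJong (2006) argued on such grounds that domain knowledge is best expressed generatively. Their classifier, however, is not purely generative. A second, discriminative player looks at the examples of both classes and adjusts the models until their decision boundary fits the data. They supported this design by experiments against a simple Gaussian classifier.

Is the discriminative player necessary? The Gaussian classifier might lose only because it is too simple. A richer family of models, or a better prior, might match the support vector machine (SVM) while still treating each class separately. Goldberg (2001, 2006) posed this question in the PAC framework. He gave class-by-class algorithms for several concept classes, among them linear separators in the plane, and asked whether any concept class distinguishes this model from ordinary PAC learning.

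In this work, we show that linear separators in $\mathbb R^3$ do. The separation is not a matter of rates, since no finite sample size brings the worst-case error below a fixed constant. Thus finite VC dimension, which characterizes discriminative learnability, is not sufficient for generative learnability. As the dimension grows, the unavoidable error on one of the classes approaches $\frac12$.

The proof shows that, on a suitable part of the feature space, any generative classifier behaves as if it compared the two classes along a single, possibly random, feature. It must choose that feature without knowing which ones separate the classes. We complement this with an algorithm showing that a comparison along one random direction can always be made useful, for arbitrary distributions and arbitrary separating hyperplanes. Together, the two results determine the order of the best possible advantage.

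Section 2 defines the model and illustrates the difficulty. Section 3 collects the facts we need about order types. The lower bounds are proved in Section 4. Section 5 presents the algorithm and its generalization guarantee. Section 6 discusses related work, and Section 7 states the questions that remain. The two longer proofs appear in the appendices.

## 2. Generative vs. Discriminative Use of Training Data

A *problem* is a pair $(P_+,P_-)$ of probability distributions on $\mathbb R^d$. It is *realizable* by a class $\mathcal H$ of $\pm1$-valued functions if some $h\in\mathcal H$ equals $y$ almost surely under $P_y$, for both labels $y$. The learner receives independent samples $S_+\sim P_+^n$ and $S_-\sim P_-^n$.

**Definition 2.1.** A *generative classifier* consists of a random seed $\omega$, independent of the data, and two measurable real-valued functions $s_+,s_-$. It labels a point $z$ by the sign of
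$$s_+(S_+,z,\omega)-s_-(S_-,z,\omega),$$
and breaks ties with a fair coin.

The scores may be estimated densities, but they need not be. The definition covers naive Bayes, Gaussian classifiers with fixed or per-class covariances, mixture models, Parzen windows with fixed or per-class bandwidths, and the nearest neighbor rule. It covers Bayesian prediction under any priors that are independent across the two classes. Knowledge acquired before the task is chosen, for example from an ontology or from earlier tasks, can be built into $s_\pm$ and $\omega$. The definition excludes using the examples of one class to fit the model of the other, as a pooled covariance estimate or the bilevel program of Epshteyn and DeJong does.

Let $\mathrm{err}_y$ be the probability of mislabeling $z\sim P_y$, taken over $z$, the samples, the seed and the coin. These are the Type I and Type II errors. Define
$$R_n(\mathcal H)=\inf_{\text{generative classifiers}}\ \ \sup_{\text{realizable problems}}\ \max(\mathrm{err}_+,\mathrm{err}_-).$$
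This quantity is non-increasing in $n$, and we write $R_\infty(\mathcal H)$ for its limit. A coin toss gives $R_n\le\frac12$. PAC learnability in this model means $R_\infty=0$. We consider three classes of functions on $\mathbb R^d$:

1. $\mathcal L_d$, the linear classifiers.
2. $\mathcal T_{d,k}$, the decision trees with at most $k$ tests of the form $x_i\le\theta$.
3. $\mathcal B_{d,k}$, the functions determined by the signs of $k$ affine functions. This class contains the previous two.

For comparison, we recall the classical guarantee for discriminative training (Vapnik, 1995).

**Proposition 2.2.** *On every problem realizable by $\mathcal L_d$, the hard-margin SVM has $\mathrm{err}_y\le\frac{d+1}{n+1}$ for both labels.*

*Proof.* Add $z$ to $S_y$. By the KKT conditions and Carathéodory's theorem, the optimal hyperplane for the enlarged sample is determined by at most $d+1$ of its points. Removing any other point leaves the hyperplane unchanged, so that point is still classified correctly. The $n+1$ points of class $y$ are exchangeable. ∎

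The following example shows what a generative classifier is up against. There are two features. In one of them, the two classes have the same distribution. In the other, one class occupies a narrow gap in the range of the other class. Each model sees a cloud of points around the test point and cannot tell which feature matters.

Scoring by the narrowness of the cloud in the first feature solves half of these problems, and scoring by the second feature solves the other half. It is tempting to score by area. But if the values of one feature are spread over many orders of magnitude, its sampling noise overwhelms the signal in the other. We will show that every scoring rule has this defect.

## 3. Preliminaries

Write $[N]=\{1,\dots,N\}$, and let $\operatorname{sgn}$ take values in $\{-1,0,1\}$. The *order type* of a finite list of points records, for each coordinate and each two entries of the list, whether the first value is smaller than, equal to, or larger than the second. A list is *generic* if no two entries agree in any coordinate.

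We use the product Ramsey theorem (Graham, Rothschild, & Spencer, 1990).

**Proposition 3.1.** *For all positive integers $p,t,c,K$ there is an $N$ with the following property. Give each tuple $(A_1,\dots,A_p)$ of subsets of $[N]$ of size at most $t$ one of $c$ colors. Then there are $Y_1,\dots,Y_p\subseteq[N]$ of size $K$ such that the color of a tuple with all $A_i\subseteq Y_i$ depends only on $(|A_1|,\dots,|A_p|)$.*

A list is determined by its order type and by the set of values it uses in each coordinate. Hence any function of lists of bounded length that takes boundedly many values depends only on the order type, once it is restricted to a suitable subgrid $Y_1\times\dots\times Y_p$.

We connect order types to linear classifiers through the stretched grid of Bukh, Matoušek, and Nivasch (2011).

**Proposition 3.2.** *For every $N$ there is a map $\varphi:[N]^d\to\mathbb R^d$, acting by a strictly increasing function on each coordinate, such that for all $j<l$ and $a,b\in[N]$ a hyperplane strictly separates the image of $\{x:x_j\ge a,\ x_l\le b\}$ from the image of its complement.*

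*Proof.* Let $\lambda_1=2$, $\lambda_{i+1}=4\lambda_i^N$ and $\varphi(x)_i=\lambda_i^{x_i}$. The expression
$$\lambda_j^{x_j-a}-\tfrac14\lambda_l^{x_l-b}-\tfrac12$$
is affine in $\varphi(x)$. It is at least $\frac14$ on the given set. It is negative if $x_j<a$, because the first term is then at most $\frac12$. It is negative if $x_l>b$, because $\lambda_l/4\ge\lambda_j^N$. ∎

## 4. Lower Bounds via Order Invariance

**Theorem 4.1.** *For every sample size $n$:*

1. $R_n(\mathcal L_3)\ge\frac1{12}$.
2. $R_n(\mathcal L_d)\ge\frac12-\frac1{2\lfloor d/2\rfloor}$ *for all $d\ge2$.*
3. $R_n(\mathcal T_{d,k})\ge\frac12-\frac1{2d}$ *for all $d\ge1$ and $k\ge2$.*

*The bounds hold even if only finitely supported distributions are allowed.*

The overall error with equally likely classes is at least $\frac12\max_y\mathrm{err}_y$, so half of each bound applies to it. This remains true if the learner draws one labeled sample of size $n$, since the two class counts can be made part of the seed.

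The proof has three parts. We describe the scoring rules that depend only on order types, reduce arbitrary classifiers to such rules, and then construct problems on which these rules fail.

### 4.1 Invariant Scores

Place the test point at the origin of $\mathbb Q^d$. In this subsection, a *sample* is a list $S$ of $n$ points such that $(0,S)$ is generic. Its *shape* is the order type of $(0,S)$. A *tagged sample* is a pair $(S,\alpha)$, where $\alpha$ comes from a fixed finite set.

A total preorder $\succeq$ on tagged samples is *invariant* if the comparison of $(S,\alpha)$ with $(T,\beta)$ depends only on $\alpha$, $\beta$ and the order type of $(0,S,T)$. This list need not be generic. We write $\operatorname{cmp}\in\{-1,0,1\}$ for the outcome of a comparison.

**Lemma 4.2.** *For every invariant total preorder there is a function $c(S,\alpha)\in\{0,1,\dots,d\}$, depending only on the shape and the tag, with the following property. Let $(0,S,T)$ and $(0,\tilde S,\tilde T)$ be generic. Suppose that $\tilde S$ has the shape of $S$ and $\tilde T$ has the shape of $T$. If $c(S,\alpha)=c(T,\beta)=i\ge1$, suppose also that the two lists have the same order type in coordinate $i$. Then*
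$$\operatorname{cmp}\big((S,\alpha),(T,\beta)\big)=\operatorname{cmp}\big((\tilde S,\alpha),(\tilde T,\beta)\big).$$

*Proof.* First fix one shape and one tag. The samples of that shape form an open convex set $U\subseteq\mathbb Q^{nd}$. If $S$ and $S'$ lie in a common open box contained in $U$, the order type of $(0,S,S')$ is determined by the signs of the entries of $S-S'$. Their comparison is therefore $f(S-S')$, for an odd function $f$ that depends only on the sign vector of its argument.

Transitivity, applied to three points of a box, shows that $f(v)\ge0$ and $f(v')\ge0$ imply $f(v+v')\ge0$. The conclusion is strict if either hypothesis is strict.

Among the signed unit vectors $\pm u_e$, choose $w=\varepsilon u_e$ such that $f(w-w')\ge0$ for every signed unit vector $w'$. Taking $w'=-w$ gives $f(w)\ge0$. There are two cases.

- If $f(w)=0$, then $f(-w')=f\big((w-w')+(-w)\big)\ge0$ for all $w'$. Hence $f\ge0$ everywhere, and $f\equiv0$ because $f$ is odd.
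- If $f(w)=1$, take any $v$ with $\varepsilon v_e>0$ and write
$$v=\frac{v_e}{nd}u_e+\sum_{e'\ne e}\Big(\frac{v_e}{nd}u_e+v_{e'}u_{e'}\Big).$$
The first summand has the sign vector of $w$. Each of the others has the sign vector of $w$ or of some $w-w'$. Hence $f(v)=1$.

Any two points of $U$ are joined by a segment in $U$, which can be cut into steps that each lie in a box. So in the first case all samples of this shape and tag are tied, and we set $c=0$. In the second case, $\varepsilon(S_e-S'_e)>0$ implies $S\succ S'$ throughout $U$. We then call $e$ the *leading entry* and let $c$ be the coordinate to which it belongs.

Now take the two lists in the statement. By hypothesis, the leading entries and $0$ are ordered in the same way in both. Apply to each coordinate of the second list an increasing bijection of $\mathbb Q$ that fixes $0$. This does not change its order type. We can choose the bijections so that the leading entry of $\tilde S$ lands just on the favorable side of that of $S$, and the leading entry of $\tilde T$ lands just on the unfavorable side of that of $T$.

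Then $(\tilde S,\alpha)\succeq(S,\alpha)$ and $(T,\beta)\succeq(\tilde T,\beta)$. If a sample has no leading entry, the corresponding relation holds automatically. The second comparison in the statement is thus at least the first. The reverse inequality follows by symmetry. ∎

### 4.2 Reduction to Invariant Scores

Let $\Theta$ be the finite set of order types of generic lists $(z,S_+,S_-)$. A *table* is a function $D:\Theta\to[-1,1]$. It is *canonical* if, for some $r$ and some invariant total preorder with tags $\{+,-\}\times[r]$,
$$D(\theta)=\frac1{r^2}\sum_{a,b\in[r]}\operatorname{cmp}\big((S_+,+,a),(S_-,-,b)\big)$$
whenever $(0,S_+,S_-)$ has type $\theta$.

**Lemma 4.3.** *For all $n,d,K$ and $\delta>0$ there is an $N$ with the following property. For every generative classifier on $[N]^d$, there are sets $Y_i\subseteq[N]$ of size $K$ and a convex combination $D$ of canonical tables such that*
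$$\Big|\mathbb E_\omega\operatorname{sgn}\big(s_+(S_+,z,\omega)-s_-(S_-,z,\omega)\big)-D(\theta)\Big|\le\delta$$
*for every generic list $(z,S_+,S_-)$ in $Y_1\times\dots\times Y_d$, where $\theta$ is its order type.*

*Proof.* See Appendix A. ∎

For deterministic scores, this is a direct application of Ramsey's theorem. The difficulty is that the subgrid must be chosen before the seed is drawn.

### 4.3 The Hard Problems

A *scenario* consists of two partitions $\Pi_+,\Pi_-$ of $[d]$ into groups, and a set $M\subseteq[d]$. We require that $M$ be a union of groups in each partition, and that the partitions have the same groups outside $M$.

For each label $y$ and each group $G\in\Pi_y$, draw $u^y_{G,0},\dots,u^y_{G,n}$ uniformly from $(0,1)$. These variables are independent, except that $u^+_{G,0}=u^-_{G,0}$ for the groups outside $M$. For either choice of an *inner* label $y$, build a list $(z,S_+,S_-)$ in $(0,3)^d$ as follows.

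1. For $i\in G\in\Pi_y$, set $z_i=1+u^y_{G,0}$. Coordinate $i$ of the $t$-th point of $S_y$ is $1+u^y_{G,t}$.
2. For $i\in G\in\Pi_{-y}$, put $u=u^{-y}_{G,t}$. Coordinate $i$ of the $t$-th point of $S_{-y}$ is
$$\begin{cases}1+u&\text{if }i\notin M,\\ u&\text{if }i\in M\text{ and }u<u^{-y}_{G,0},\\ 2+u&\text{otherwise.}\end{cases}$$

Let $\theta_y$ be the order type of this list, which is almost surely generic. We call the numbers $u^{-y}_{G,0}$ with $G\subseteq M$ the *gap locations*. Conditionally on them, the list consists of a test point of class $y$ and two training samples from a fixed problem. In the coordinates of $M$, the inner class lies in a gap of the outer class.

Define the error of a table by
$$e(D)=\frac12\,\mathbb E\Big[\frac{1-D(\theta_+)}2+\frac{1+D(\theta_-)}2\Big],$$
where the expectation includes the scenario if it is random.

**Lemma 4.4.** *Let $D$ be canonical, and let $c$ be given by Lemma 4.2, with shapes taken relative to $z$. Put $c_+=c(S_+,+,a)$ and $c_-=c(S_-,-,b)$ for independent uniform $a,b\in[r]$. Then $c_\pm$ does not depend on the inner label, its law given the scenario depends only on $\Pi_\pm$, and*
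$$e(D)\ge\tfrac12\big(1-\Pr[c_+=c_-\in M]\big).$$

*Proof.* Whichever label is inner, the order of $(z,S_+)$ in a coordinate $i\in G\in\Pi_+$ is the order of $(u^+_{G,0},\dots,u^+_{G,n})$. The same holds for $S_-$. This proves the first two claims, and shows that $\theta_+$ and $\theta_-$ give the samples the same shapes.

The two types also agree in every coordinate outside $M$. By Lemma 4.2, they give the same comparison unless $c_+=c_-\in M$. Therefore
$$\mathbb E[D(\theta_+)-D(\theta_-)]\le2\Pr[c_+=c_-\in M],$$
which is the stated bound. ∎

*Proof of Theorem 4.1.* We first choose random scenarios for which every canonical table has the required error.

For part 3, let both partitions consist of singletons, and let $M$ be a uniformly random singleton. For part 2, let both consist of the pairs $\{1,2\},\{3,4\},\dots$, together with one singleton if $d$ is odd, and let $M$ be a uniformly random one of these pairs. In both cases $c_+$ is independent of $M$. Hence $\Pr[c_+\in M]$ is at most $1/d$ and $1/\lfloor d/2\rfloor$, respectively, and Lemma 4.4 gives the bounds.

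For part 1, let $\Pi(l)$ be the partition of $[3]$ into $\{l\}$ and its complement. We use each of the following with probability $\frac12$.

- **I.** $\Pi_+=\Pi(l)$, $\Pi_-=\Pi(l')$ and $M=[3]$, where $l,l'$ are independent and uniform.
- **II.** $\Pi_+=\Pi_-=\Pi(l)$ and $M=[3]\setminus\{l\}$, where $l$ is uniform.

The law of $c_+$ is the same in both cases. Let $i\in[3]$ maximize $\Pr[c_+=i]$, and call the maximum $p$. In case I, $c_+$ and $c_-$ are independent, so $\Pr[c_+=c_-\in M]\le p$. In case II,
$$\Pr[c_+\notin M]\ge\Pr[c_+=i]-\Pr[i\in M]=p-\tfrac23.$$
Averaging the two cases gives
$$e(D)\ge\tfrac14(1-p)+\tfrac14\big(p-\tfrac23\big)=\tfrac1{12}.$$
Since $e$ is affine in $D$, all three bounds extend to convex combinations of canonical tables.

Now fix $\delta>0$. Choose $K$ so large that rounding every coordinate value $v$ to $\lceil Kv\rceil\in[3K]$ preserves the order type of the list with probability at least $1-\delta$. Take $N$ from Lemma 4.3 for sets of size $3K$. Given a classifier on $\mathbb R^d$, pull it back to $[N]^d$ through the map $\varphi$ of Proposition 3.2, and obtain $Y_1,\dots,Y_d$ and $D$.

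Replace each value $v$ in coordinate $i$ by the $\lceil Kv\rceil$-th element of $Y_i$, and apply $\varphi$. Conditionally on the scenario, the inner label and the gap locations, this yields a finitely supported problem.

The problem is realizable. In parts 1 and 2, the outer partition has a group $\{j,l\}\subseteq M$ with $j<l$. Every inner point has both of these coordinates in the middle thirds of $Y_j$ and $Y_l$. Every outer point has both in the lowest thirds or both in the highest thirds. Proposition 3.2 separates the classes, with $a$ the first element of the middle third of $Y_j$ and $b$ the last element of the middle third of $Y_l$. In part 3, two tests isolate the middle third of the coordinate in $M$.

Averaged over the scenario, a uniform inner label and the gap locations, the error on the inner class is at least $e(D)-2\delta$. Some fixed choice has at least this error. Since $\delta$ is arbitrary, the theorem follows. ∎

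The hard problems depend on the classifier and on $n$, and their margins are extremely small. Theorem 4.1 therefore does not contradict the consistency of density estimation on each fixed distribution (Devroye, Györfi, & Lugosi, 1996). Nor does it apply to problems with a prescribed margin. The SVM guarantee of Proposition 2.2 needs neither restriction.

## 5. Achievable Generalization Performance

Theorem 4.1 leaves room for an advantage of order $1/d$ over a coin toss. It is not evident that any advantage is possible, since the separating hyperplane need not be aligned with a feature and the distributions are arbitrary. In this section, we show that an advantage of this order can always be achieved.

Write $x_{<i}=(x_1,\dots,x_{i-1})$. An *$i$-wall* is an affine function $f$ of $x_{<i}$, and the *sign* of a point $x$ with respect to it is $\operatorname{sgn}(x_i-f(x_{<i}))$. Every nonconstant affine function on $\mathbb R^d$ is a nonzero multiple of $x_i-f(x_{<i})$ for a unique $i$ and $f$, which we call its wall. The *cells* of a finite set $\mathcal W$ of walls are the classes of points with the same signs.

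The set $\mathcal W$ is *closed* if it contains the wall of $f-g$ whenever $f,g\in\mathcal W$ are $i$-walls and $f-g$ is nonconstant. The closure of a set is obtained by processing $i=d,\dots,2$ in turn. Its size is therefore bounded in terms of $d$ and the size of the original set.

A *direction* is a pair $(i,\sigma)\in[d]\times\{\pm1\}$. The *clearance* of $z$ in this direction is
$$\rho_{i,\sigma}(\mathcal W,z)=\min\{t\ge0:\ f(z_{<i})=z_i+\sigma t\text{ for some $i$-wall }f\in\mathcal W\},$$
with $\min\emptyset=\infty$.

A list of points $S$ defines a set of walls $\mathcal A(S)$. For every $i$ and every nonempty sublist whose vectors $(x_{<i},1)$ are linearly independent, $\mathcal A(S)$ contains the $i$-wall of least coefficient norm that satisfies $f(x_{<i})=x_i$ on the sublist.

The classifier has parameters $W$ and $L$, and sizes $0=N_0<N_1<\dots<N_J<n$, where $J=WL$. Let $\mathcal W_j(S)$ be the closure of $\mathcal A$ applied to the first $N_j$ points of $S$. These sets increase with $j$. The scores are computed in three steps.

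1. The shared seed selects a direction $(i,\sigma)$ and a *window* $w\in\{0,\dots,W-1\}$, uniformly and independently.
2. Each class independently selects a uniform *level* $j\in\{wL+1,\dots,(w+1)L\}$.
3. A class with sample $S$ *rejects* $z$ if the cell of $z$ in $\mathcal W_J(S)$ contains none of the last $n-N_J$ points of $S$. Its score is then $-1$. Otherwise its score is $1/\big(1+\rho_{i,\sigma}(\mathcal W_j(S),z)\big)$.

Informally, the independent levels make every direction nearly fair to the correct class. The shared window ensures, with high probability, that at least one of the $2d$ directions is decisive.

**Theorem 5.1.** *For all $d,k\ge1$,*
$$R_\infty(\mathcal B_{d,k})\le\frac12-\frac1{4d}\qquad\text{and}\qquad R_\infty(\mathcal T_{d,k})\le\frac12-\frac1{2d}.$$

*Proof.* See Appendix B. ∎

Combining Theorems 4.1 and 5.1 gives the following.

**Corollary 5.2.** *For all $d\ge2$ and $k\ge2$,*
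$$\frac1{4d}\le\frac12-R_\infty(\mathcal L_d)\le\frac1{2\lfloor d/2\rfloor},\qquad R_\infty(\mathcal T_{d,k})=\frac12-\frac1{2d}.$$

For $d\ge3$, linear classifiers are thus weakly but not strongly learnable class by class. The equivalence of weak and strong learning (Schapire, 1990) fails in this model. Theorem 5.1 concerns the limit only, and the sample sizes in its proof are very large.

## 6. Related Work

Most comparisons of the two paradigms concern particular model families. Ng and Jordan (2001) compare naive Bayes with logistic regression. Raina, Shen, Ng, and McCallum (2003) and Epshteyn and DeJong (2006) combine generative models with discriminative training. Our lower bound applies to all class-by-class model families at once. It is a formal instance of Vapnik's (1995) advice against solving a more general problem as an intermediate step.

The closest work is that of Goldberg (2001, 2006), to whom the model is due. Definition 2.1 is a permissive version of it, in which each learner knows its label and the learners share randomness. His planar algorithm shows that dimension three in Theorem 4.1 cannot be lowered.

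Long and Servedio (2006) separated generative from discriminative learning under a cryptographic assumption. Long, Servedio, and Simon (2007) obtained a separation without one. Those results use specially constructed families of distributions. Theorem 4.1 concerns standard concept classes in the noise-free, distribution-free setting. We know of no published example of a class of finite VC dimension that is unlearnable in this setting.

Several of our tools are borrowed. Moran, Snir, and Manber (1985) used Ramsey's theorem to make algorithms order-invariant. Related obstructions appear in the private learning of thresholds (Bun, Nissim, Stemmer, & Vadhan, 2015; Alon, Livni, Malliaris, & Moran, 2019). The first half of Lemma 4.2 is a version of the fact that canonical orders are lexicographic (see Fishburn & Graham, 1993). The averaging in Appendix A is a finite form of a standard argument for spreadable sequences (Ryll-Nardzewski, 1957).

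In Section 5, closed sets of walls are the linear case of cylindrical decomposition (Collins, 1975). The use of Carathéodory's theorem in Lemma B.2 resembles the halfspace containers of Braverman, Kol, Moran, and Saxena (2021).

## 7. Conclusions and Future Work

We have shown that no choice of models or task-independent prior knowledge gives class-by-class training the distribution-free guarantee of a linear SVM, once there are three features. Some step that examines both classes together is necessary. Without such a step, the best worst-case advantage on each class is of order $1/d$.

Three questions remain. For linear classifiers in high dimension, our bounds on the advantage differ by a factor of about four. With equally likely classes, our lower bound on the overall error tends to $\frac14$ as $d$ grows, and we do not know whether the truth tends to $\frac12$. Finally, the algorithm of Section 5 relies on Euclidean coordinates. It would be interesting to know whether every class of finite VC dimension can be weakly learned class by class.

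## Appendix A. Reduction to Invariant Scores

**Lemma 4.3.** *For all $n,d,K$ and $\delta>0$ there is an $N$ such that every generative classifier on $[N]^d$ has a subgrid of side $K$ on whose generic lists its expected comparison is within $\delta$ of a convex combination of canonical tables.*

*Proof.* For a list $\Lambda=(z,S_+,S_-)$, write
$$F_\omega(\Lambda)=\operatorname{sgn}\big(s_+(S_+,z,\omega)-s_-(S_-,z,\omega)\big).$$
We choose parameters in the following order: an integer $r\ge16/\delta$; a large integer $L$; a large integer $m$ and a small $\eta\in(0,\delta/4]$; and finally $N$. None of them depends on the classifier.

*Step 1: Making the moments invariant.* Round $\mathbb E_\omega F_\omega(\Lambda)$ and $\mathbb E_\omega[F_\omega(\Lambda)F_\omega(\Lambda')]$ down to multiples of $\eta$, and apply Proposition 3.1. We obtain sets $Y_i$ of size at least $\max(K,2Lm+1)$ with two properties:

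- First moments of lists of the same order type differ by at most $\eta$.
- Second moments differ by at most $\eta$ when the concatenated lists $(\Lambda,\Lambda')$ have the same order type.

*Step 2: Averaging over blocks.* Fix a point $z$ of this subgrid with at least $Lm$ elements of $Y_i$ on each side of $z_i$. On each of these $2d$ sides, form $L$ consecutive blocks of $m$ elements.

A *block sample* $C$ assigns a block to each coordinate of each of $n$ points, with distinct blocks within a coordinate. A *realization* of $C$ picks an element of each assigned block, uniformly and independently. A pair $(C_+,C_-)$ is *generic* if the two share no block. All realizations of a generic pair then have the same order type relative to $z$. Let $\bar F_\omega(C_+,C_-)$ be the average of $F_\omega$ over independent realizations.

Suppose two generic pairs have the same type and differ in only one entry, which is a block $B$ in the first and $B'$ in the second. For $x\in B\cup B'$, let $G_x(\omega)$ be the average of $F_\omega$ with that entry set to $x$ and all other entries realized at random.

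In the coordinate concerned, neither $z$ nor the block of any other entry lies between $B$ and $B'$. Fix two realizations $v,v'$ of the other entries. The concatenation of the lists given by $(x,v)$ and $(x',v')$ then has the same order type for all $x<x'$ in $B\cup B'$. By Step 1 and the symmetry of the product, all the numbers $\mathbb E_\omega[G_xG_{x'}]$ with $x\ne x'$ lie within $\eta$ of one constant $\kappa\in[-1,1]$.

Put $\epsilon_x=1$ on $B$ and $\epsilon_x=-1$ on $B'$. Since $\sum_x\epsilon_x=0$,
$$\mathbb E_\omega\Big(\frac1m\sum_x\epsilon_xG_x\Big)^2=\frac1{m^2}\sum_{x,x'}\epsilon_x\epsilon_{x'}\big(\mathbb E_\omega[G_xG_{x'}]-\kappa\big)\le\frac4m+4\eta.\tag{A.1}$$
The left side is the mean squared difference of $\bar F_\omega$ on the two pairs.

Any two generic pairs of the same type are connected by such single changes. Indeed, on each side of $z_i$ we may move the entries toward $z_i$, nearest first, until they occupy the innermost blocks. The number of generic pairs depends only on $n,d,L$.

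By (A.1), Markov's inequality and a union bound, we can therefore choose $m$ and $\eta$ so that the following holds with probability at least $1-\delta/4$: any two generic pairs of the same type have values of $\bar F_\omega$ within $\delta/4$. Call such a seed *good*.

*Step 3: A canonical table for each good seed.* Fix a good $\omega$. For a block sample $C$, a label $y$ and $a\in[r]$, define
$$q_y(C,a)=\min\big\{t:\Pr[s_y(S,z,\omega)\le t]\ge a/r\big\},$$
where $S$ is a realization of $C$. The distribution function of $q_y(C,a)$, for uniform $a$, is within $1/r$ of that of the score. Replacing one of two independent random variables in this way changes the expected sign of their difference by at most $2/r$. Hence, for generic pairs,
$$\Big|\bar F_\omega(C_+,C_-)-\frac1{r^2}\sum_{a,b}\operatorname{sgn}\big(q_+(C_+,a)-q_-(C_-,b)\big)\Big|\le\frac4r\le\frac\delta4.\tag{A.2}$$

Apply Proposition 3.1 again, now to the $2d$ ordered sets of $L$ blocks. We obtain $3n$ blocks on each side such that, among block samples using these blocks,
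$$\operatorname{sgn}\big(q_y(C,a)-q_{y'}(C',a')\big)$$
depends only on the two tags and the order type of $(z,C,C')$. Here $C$ and $C'$ may share blocks. The number of colors depends only on $n,d,r$, which is why $L$ could be chosen before $m$.

Any three samples in $\mathbb Q^d$ have an order-isomorphic copy in the selected blocks. These comparisons therefore define an invariant total preorder. Let $D_\omega$ be its canonical table. By (A.2) and the goodness of $\omega$, every generic pair of type $\theta$, whether or not it uses the selected blocks, satisfies
$$|\bar F_\omega(C_+,C_-)-D_\omega(\theta)|\le\delta/2.$$

For the given $r$ there are finitely many canonical tables, so $D_\omega$ can be chosen measurably. For the remaining seeds let $D_\omega=0$, which is canonical. Put $D=\mathbb E_\omega D_\omega$. Then $\mathbb E_\omega\bar F_\omega$ is within $3\delta/4$ of $D(\theta)$ on every generic pair of type $\theta$. By Step 1, it is also within $\eta$ of $\mathbb E_\omega F_\omega(\Lambda)$ for every list $\Lambda$ of type $\theta$ in the subgrid, whatever its test point. Shrinking each $Y_i$ to size $K$ completes the proof. ∎

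## Appendix B. Generalization of the Generative Classifier

We begin with two lemmas. The first describes the cells of a closed set of walls.

**Lemma B.1.** *Let $\mathcal W$ be closed. Suppose $x$ and $z$ have the same signs with respect to all $j$-walls in $\mathcal W$ with $j\le i$. Then the cell of $x$ contains a point $x'$ whose first $i$ coordinates are those of $z$.*

*Proof.* Set the first $i$ coordinates as required, and choose $x'_j$ for $j=i+1,\dots,d$ in turn. Suppose $x'$ and $x$ have the same signs for the walls of index less than $j$. Since $\mathcal W$ is closed, the difference of any two $j$-walls has the same sign at $x'_{<j}$ as at $x_{<j}$. The values of the $j$-walls are thus ordered in the same way at both points. Choose $x'_j$ in the position among these values that corresponds to the position of $x_j$. ∎

The second lemma shows that a sample supplies walls at least as close to a new point as any wall fixed in advance.

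**Lemma B.2.** *Fix an $i$-wall $f$ and a sign $\sigma$. Let $z$ and the $N$ points of $S$ be independent draws from one distribution. Then*
$$\Pr\big[\rho_{i,\sigma}(\mathcal A(S),z)>\rho_{i,\sigma}(\{f\},z)\big]\le\frac{d(d+1)}{N+1}.$$

*Proof.* By reflection, take $\sigma=1$. By exchangeability, it suffices to show that among any $N+1$ points at most $d(d+1)$ make the event occur when they play the role of $z$.

Let $B$ be the sublist of points with $x_i\le f(x_{<i})$. For the other points the right-hand clearance is infinite, so the event cannot occur. We may assume that $B$ is nonempty.

Identify $i$-walls with their coefficient vectors. Let $V\subseteq\mathbb R^i$ be the span of the vectors $(x_{<i},1)$ for $x\in B$, and let $q=\dim V$. The polyhedron
$$\{g\in V:\ g(x_{<i})\ge x_i\text{ for all }x\in B\}$$
contains no line. It contains the orthogonal projection of $f$ onto $V$, which agrees with $f$ on $B$. By Carathéodory's theorem, this projection is a convex combination of at most $q+1$ vertices, plus a recession direction. Recession directions are nonnegative on $B$. So for every $x\in B$, one of these vertices $g$ satisfies
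$$x_i\le g(x_{<i})\le f(x_{<i}).$$

Each vertex interpolates $q$ points whose vectors form a basis of $V$. Since it lies in $V$, it is their least-norm interpolant. Hence the event can occur only for the at most $q(q+1)$ points used to define the vertices. ∎

**Theorem 5.1.** *For all $d,k\ge1$, we have $R_\infty(\mathcal B_{d,k})\le\frac12-\frac1{4d}$ and $R_\infty(\mathcal T_{d,k})\le\frac12-\frac1{2d}$.*

*Proof.* Fix $\delta>0$. Let $B_j$ bound the size of the closure of $\mathcal A(S')$ together with any $k$ further walls, over all lists $S'$ of length $N_j$. Choose the sizes so that
$$\frac{2B_j\,d(d+1)}{N_{j+1}+1}\le\frac\delta J\quad(0\le j<J),\qquad n-N_J\ge\frac{3^{B_J}}\delta.$$

Let $z$ come from either class. Write $S$ for the sample of that class, $T$ for the other sample, and $h\in\mathcal B_{d,k}$ for the target. Let $\mathcal D_j$ be the closure of $\mathcal W_j(T)$ together with the walls of $h$. It is independent of $S$ and $z$.

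By Lemma B.2 and a union bound, except with probability $\delta$,
$$\rho_{i,\sigma}(\mathcal W_{j+1}(S),z)\le\rho_{i,\sigma}(\mathcal D_j,z)\quad\text{for all }0\le j<J\text{ and all }(i,\sigma).\tag{B.1}$$
The set $\mathcal W_J(S)$ has at most $3^{B_J}$ cells. A cell of mass $p$ contributes $p(1-p)^{n-N_J}\le1/(n-N_J)$ to the probability that $S$ rejects $z$. That probability is therefore at most $\delta$.

Fix $S,T,z$ that are labeled correctly by $h$, satisfy (B.1), and are such that $S$ does not reject $z$. If $T$ rejects $z$, the prediction is correct. Assume that it does not. Only the seed and the coin remain random.

*Every direction is nearly fair.* Fix a direction and a window, and let $\beta_j$ be the clearance of $z$ in $\mathcal W_j(T)$. By (B.1), the correct class at level $j$ has clearance at most $\beta_{j-1}$. For independent uniform levels $j,j'$, a comparison of $\beta_j$ with $\beta_{j'}$ is won with probability exactly $\frac12$, counting ties as half. Replacing $j$ by $j-1$ changes its law by $1/L$ in total variation. So the correct class wins with probability at least $\frac12-\frac1L$.

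*Most windows have a decisive direction.* For $0\le j\le J$, let $i_j$ be the largest $i\in[d]$ such that the cell of $z$ in $\mathcal W_j(T)$ contains a point $x$ with
$$h(x)\ne h(z)\qquad\text{and}\qquad x_{<i}=z_{<i}.$$
Such an $i$ exists because $T$ does not reject $z$. The cells shrink as $j$ grows, so $i_j$ is non-increasing. For all but at most $d-1$ windows $w$, it therefore has the same value $i$ at $a=wL$ and at $b=(w+1)L$.

Take such a window, and let $x$ witness $i_b=i$. Then $x_i\ne z_i$, by maximality if $i<d$ and because $x\ne z$ if $i=d$. Put $\sigma=\operatorname{sgn}(x_i-z_i)$ and $\Delta=|x_i-z_i|$. Since $x$ and $z$ share a cell at level $b$,
$$\rho_{i,\sigma}(\mathcal W_j(T),z)>\Delta\quad\text{for all }j\le b.\tag{B.2}$$

We claim that $\rho_{i,\sigma}(\mathcal D_a,z)\le\Delta$. Otherwise $x$ and $z$ have the same signs for all walls of $\mathcal D_a$ of index at most $i$. Lemma B.1 then gives a point $x'$ in the $\mathcal D_a$-cell of $x$ that agrees with $z$ in its first $i$ coordinates. This point has $h(x')=h(x)\ne h(z)$ and lies in the $\mathcal W_a(T)$-cell of $z$. That is impossible if $i=d$, and it contradicts $i_a=i$ if $i<d$.

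By the claim and (B.1), the correct class has clearance at most $\Delta$ at every level of the window. By (B.2), it wins in direction $(i,\sigma)$ whichever levels are drawn.

Combining the two estimates, the probability of a correct prediction is at least
$$\frac12-\frac1L+\Big(1-\frac dW\Big)\frac1{2d}\cdot\frac12.$$
Including the two exceptional events gives
$$\mathrm{err}_y\le\frac12-\frac1{4d}+\frac1L+\frac1{4W}+2\delta.$$
The parameters do not depend on the problem, and $L,W,\delta$ are arbitrary. This proves the first bound.

For trees, modify the classifier as follows. Use one window and only the $d$ directions $(i,+1)$. Let $\mathcal W_j(S)$ consist of the constant $i$-walls at the coordinate values of the first $N_j$ points.

For a fixed $v$, the probability that $z_i\le v$ while none of $N$ sample values lies in $[z_i,v]$ is at most $1/(N+1)$. Indeed, $z_i$ would have to be the unique largest of the values not exceeding $v$. The same bound holds for the event that $z_i<v$ while no sample value lies in $[z_i,v)$, including when $v=\infty$. Thus (B.1) holds with $\mathcal D_j=\mathcal W_j(T)$, except with probability $\delta$. The rejection and fairness estimates are unchanged.

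For each test $x_i\le\theta$ of the target tree, let $v(i,\theta)$ be the smallest $i$-wall of $\mathcal W_J(T)$ that exceeds $\theta$, or $\infty$ if there is none. Take $N_1\ge k/\delta$. Except with probability $\delta$, for every test with $z_i<v(i,\theta)$, one of the first $N_1$ points of $S$ has its $i$-th coordinate in $[z_i,v(i,\theta))$.

Suppose $T$ does not reject $z$. Then the cell of $z$ in $\mathcal W_J(T)$ contains a point $x$ of the other class, and some test $(i,\theta)$ separates $x$ from $z$. No $i$-wall of $\mathcal W_J(T)$ lies in the closed interval between $x_i$ and $z_i$. Hence $z_i<v(i,\theta)$, and the other class has clearance at least $v(i,\theta)-z_i$ in direction $(i,+1)$ at every level. The correct class has strictly smaller clearance at every level.

One of the $d$ directions is therefore decisive, and
$$\mathrm{err}_y\le\frac12-\frac1{2d}+\frac1L+3\delta.$$
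This proves the second bound. ∎
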